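# Sharp thresholds for least squares community detection in multi-layer networks

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Least squares recovers the communities of an $m$-layer stochastic block model on $n$ nodes at an edge density $\rho$ about $m^{1/2}$ times smaller than one layer would require. We determine where this estimator stops working, for a fixed number $K$ of well-separated communities of comparable size and edge probabilities of a common order. For $K\ge3$ and $m=n^{o(1)}$, we find the consistency threshold with its sharp constant. For $K=2$, $m=n^{\alpha+o(1)}$ with $0<\alpha<2$, and $n\rho\asymp m^{-1/2}$, the estimator either is exactly correct or splits off just two nodes, and the transition point is a step function of $\alpha$. For $K\ge3$ and $m=O(n)$, we also find the order of the threshold when fitted classes must have at least $s$ nodes. If $m$ is a power of $n$, this order is $\rho\asymp\min\{1/(nm^{1/2}),1/(sm)\}$.

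*Some key words:* All-or-nothing transition; Community detection; Least squares; Lower bound; Sparse network.

## 1. INTRODUCTION

A multi-layer network records $m$ graphs on the same $n$ nodes. In the multi-layer stochastic block model the graphs share one partition into communities, but each has its own connectivity matrix, so averaging them may erase the signal. Lei et al. (2020) proposed fitting all layers jointly by least squares. For balanced, well-separated communities and edge probabilities of order $\rho$, they proved consistency when $n\rho m^{1/2}/(\log n)^{3/2}\to\infty$.

Lei & Lin (2023) obtained the same $m^{1/2}$ gain with a spectral method. In a two-block model, Lei et al. (2024) showed that the information-theoretic condition is $mn\rho\to\infty$, and gave low-degree evidence that polynomial-time methods cannot improve the exponent $1/2$. That evidence does not constrain least squares, which searches over all partitions.

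The closest work is Zhou & Zhu (2026), who found the sharp order of the spectral norm of a sparse random tensor; see also Lucca & Pesenti (2026). For $K\ge3$ and $n\rho\asymp1$, Zhou & Zhu showed that the least squares threshold is $m\asymp\log n/\log\log n$, up to unspecified constants. They also showed that regularization with a known density bound removes this obstruction. Their norm bound yields the case $s=1$ of our Theorem 4(a), and hence the sufficiency part of Theorem 1 for $s=1$. For one layer, Klopp et al. (2017) gave upper bounds for least squares with minimum class size $s$. Their bound on the squared error contains a term $(n/s)\log(n/s)$ that does not decrease with $\rho$.

This paper locates the threshold exactly in two regimes and describes the fitted partition below it. The estimator weighs the use of a label for a community against its use for a small accidental subgraph. With few layers the competing subgraph is a star, as it is for the top eigenvalue of a sparse graph (Krivelevich & Sudakov, 2003). With two communities and many layers it is a repeated edge. We also give matching upper and lower bounds for every minimum class size, which show how the gain passes from $m^{1/2}$ to $m$. The lower bounds require no computational conjecture, and they hold for every connectivity array satisfying our assumptions.

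## 2. THE MODEL AND THE ESTIMATOR

Let $g\in\{1,\ldots,K\}^n$ be the membership vector. For $i=1,\ldots,m$ and $j<l$, the variables $Y_{ijl}$ are independent Bernoulli with means $P_{ijl}=\rho B^0_{ig_jg_l}$, where each $B^0_{i\cdot\cdot}$ is symmetric. Put $W=Y-P$ and $d=n\rho$. Norms are Euclidean unless indicated, and count each unordered pair once.

For a set $F$ of node pairs, write $Y_i(F)=\sum_{\{j,l\}\in F}Y_{ijl}$. Let $Y(F)\in\mathbb R^m$ be the vector of these sums and $Y_+(F)$ their total. The same notation applies to $P$ and $W$. If the node sets $S,T$ are equal or disjoint, the *block* $(S,T)$ is the set of pairs with one end in each. A nonempty block has at least $|S||T|/4$ pairs.

A labelling $h\in\{1,\ldots,K\}^n$ divides the nodes into classes and the pairs into blocks. Let $\Pi_h$ be the projection that averages each layer over each block. Least squares maximizes
$$f(h)=\|\Pi_hY\|^2 .$$
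Let $\mathcal H_s$ be the set of labellings whose nonempty classes have at least $s$ nodes, and let $\hat g_s$ be any maximizer of $f$ over $\mathcal H_s$. Then $\hat g=\hat g_1$ is the estimator of Lei et al. (2020) with equal weights. The loss $\ell(h,h')$ is the fraction of nodes on which $h$ and $h'$ differ, minimized over permutations of the labels.

The misfit of $h$ and the noise that it fits are
$$\Delta(h)=\|P-\Pi_hP\|^2,\qquad N(h)=\|\Pi_hW\|^2=\sum_FQ(F),\qquad Q(F)=\frac{\|W(F)\|^2}{|F|},$$
where the sum is over the blocks of $h$ and $Q(\emptyset)=0$. Let $\Delta_q$ be the minimum of $\Delta(h)$ over labellings with at most $q$ nonempty classes. These numbers are deterministic, and $\Delta_1\ge\cdots\ge\Delta_K=0$.

## 3. THRESHOLDS FOR THE LEAST SQUARES ESTIMATOR

Limits are taken as $n\to\infty$, and *with high probability* means with probability tending to one. We assume the following throughout, for a constant $c_0>0$.

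*Assumption* 1. Balance: $K\ge2$ is fixed and every community has at least $c_0n$ nodes.

*Assumption* 2. Separation: the entries of $B^0$ lie in $[c_0,1]$, and $\|B^0_{\cdot k\cdot}-B^0_{\cdot k'\cdot}\|^2\ge c_0m$ for $k\ne k'$.

*Assumption* 3. Total degree: $md\to\infty$.

The first two assumptions describe the prototypical case of Lei et al. (2020). If $md$ were bounded, a positive fraction of the nodes would be isolated in every layer. Unless stated otherwise, positive constants $c,C$ depend only on $K$ and $c_0$. Define
$$L_s=\log\frac{en}{s},\qquad \Lambda_s=1+d+\frac{L_s}{\log(e+L_s/d)},\qquad \Gamma_s=\min\Big(\Lambda_s,\frac{nd}{s}\Big).$$

We begin with three lemmas. The first adapts Lemma 3 of Lei et al. (2020). All proofs are in the Supplementary Material.

LEMMA 1. *For large $n$ and all $h,h'$,*
$$\Delta(h)\ge c\,md^2\ell(h,g),\qquad |\Delta(h)-\Delta(h')|\le md^2\ell(h,h').$$

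LEMMA 2. *We have*
$$f(h)-f(g)=N(h)-N(g)-\Delta(h)+R(h),\tag{1}$$
*where, with high probability and uniformly in $h$, $R(h)=o(md^2)$ and*
$$|R(h)|\le \Delta(h)/2+Cd\min\{1,\ell(h,g)\log n\}.$$

Thus ignoring the communities costs at most $md^2$. The next lemma shows what can be gained in exchange.

LEMMA 3. *If $K\ge3$, $m\le n/c_0$ and $\Gamma_s/d\to\infty$, then with high probability $N(h)\ge c\Gamma_s$ for some $h\in\mathcal H_s$.*

THEOREM 1 (EVERY MINIMUM CLASS SIZE). *Let $m\le n/c_0$ and $1\le s\le c_0n$, and put*
$$d_s=\min\left[\frac{n}{sm},\ \frac1{m^{1/2}}\Big\{1+\frac{L_s}{\log(emL_s)}\Big\}^{1/2}\right].$$
*There are constants $c,C>0$ with the following properties.*

(a) *If $d\ge Cd_s$, then $\ell(\hat g_s,g)\le C/(md)$ with high probability.*

(b) *If $K\ge3$ and $d\le cd_s$, then $\ell(\hat g_s,g)\ge c_0/2$ with high probability.*

For the unconstrained estimator with $K\ge3$, the factor $(\log n)^{3/2}$ of Lei et al. (2020) can therefore be lowered to $\{\log n/\log(m\log n)\}^{1/2}$ and no further. If $m=n^\alpha$ with $0<\alpha\le1$, a minimum class size does not change the order of the threshold until $s$ reaches $n/m^{1/2}$. At densities below that threshold, a minimum size of order $1/(m\rho)$ is necessary and sufficient.

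We next give the sharp constants. When $m=n^{o(1)}$, put
$$D=\frac{2\log n}{\log(m\log n)},\qquad \Phi_q=\Big\lfloor\frac{K-q}{2}\Big\rfloor-\frac{\Delta_q}{D},\qquad \kappa=\min_{1\le j<K/2}\frac{\Delta_{K-2j}}{jD}.$$
Theorem 1 leaves only the range $md^2\asymp D$ undecided.

THEOREM 2 (FEW LAYERS). *Let $K\ge3$, $m=n^{o(1)}$ and $md^2\asymp D$.*

(a) *If $\liminf\kappa>1$, then $\ell(\hat g,g)=O\{1/(md)\}$ with high probability. If $\limsup\kappa<1$, then $\ell(\hat g,g)\ge c_0/2$ with high probability.*

(b) *Suppose that some $q\in\{1,\ldots,K\}$ has $\liminf(\Phi_q-\Phi_{q'})>0$ for all $q'\ne q$. Then $K-q$ is even. Moreover, for some $\epsilon>0$, with high probability $q$ classes of $\hat g$ have at least $\epsilon n$ nodes and the others have at most $n^{1-\epsilon}$.*

The parity arises because a star needs two labels, one for its centre and one for its leaves. The largest stars each add about $D$ to the criterion. The main step in the proof is that no arrangement of $r$ small classes does asymptotically better than $\lfloor r/2\rfloor$ stars. The theorem includes the single-layer case.

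With two communities there are too few labels for a star. The relevant quantity is then the largest edge multiplicity, $M=\max_{j<l}\sum_iY_{ijl}$.

THEOREM 3 (ALL OR NOTHING). *Let $K=2$, $m=n^{\alpha+o(1)}$ with $0<\alpha<2$, and $md^2\asymp1$. Fix $\gamma>0$. With high probability, one of the following occurs:*

(i) *$\hat g=g$ up to a permutation of the labels;*

(ii) *one class of $\hat g$ consists of exactly two nodes, which are joined in $M$ layers.*

*On the same event,* (i) *occurs if $\Delta_1\ge M+\gamma$,* (ii) *occurs if $\Delta_1\le M-\gamma$, and*
$$\lceil 4/(2-\alpha)\rceil-1\le M\le\lfloor 4/(2-\alpha)\rfloor .$$

Unless $4/(2-\alpha)$ is an integer, the transition is therefore at the deterministic value $\Delta_1=\lfloor4/(2-\alpha)\rfloor$.

The upper bounds rest on the following concentration result. Unlike a bound on the tensor spectral norm, it improves with the size of the sets.

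THEOREM 4. *Let $m\le n/c_0$ and $1\le s\le n$. With high probability, all blocks with $|S|,|T|\ge s$ satisfy*

(a) $Q(S,T)\le C\Lambda_s$;

(b) $Q(S,T)\le Cnd/s$, *provided that $smd\ge n$.*

*Remark* 1. The proof of Theorem 4 uses only independence, $P_{ijl}\le\rho$ and Assumption 3. It does not need block structure.

## 4. EXAMPLES

### 4·1. *Three layers*

The motivating example of Lei et al. (2020) has $m=K=3$ and edge probabilities $r\{1+1(g_j=i)+1(g_l=i)\}/5$ in layer $i$. With equal communities, the probabilities in one layer have asymptotic variance $4r^2/225$ over pairs, so $\Delta_1\sim2(nr)^2/75$. Let $(nr)^2=\lambda\log n/\log\log n$ for a fixed $\lambda>0$. By Theorem 2, least squares is consistent if $\lambda>75$. If $\lambda<75$, it puts $n-o(n)$ nodes in one class, although the expected degree in every layer diverges.

### 4·2. *Assortative and disassortative layers*

The model of Lei et al. (2024) has two equal communities. The within- and between-community probabilities are $(3p/2,p/2)$ in half the layers and $(p/2,3p/2)$ in the rest. Fix $\lambda=m(np)^2$, so that $\Delta_1\to\lambda/8$. For $m=n^{\alpha+o(1)}$, Theorem 3 gives these transition points.

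| Range of $\alpha$ | $(0,2/3)$ | $(2/3,1)$ | $(1,6/5)$ | $(6/5,4/3)$ |
|---|---|---|---|---|
| Critical $\lambda$ | 16 | 24 | 32 | 40 |

For $m=n$ we have $M\in\{3,4\}$ with high probability. The number of pairs joined in four layers is asymptotically Poisson with mean $\lambda^2/48$. The probability of exact recovery thus tends to $0$ for $\lambda<24$, to $\exp(-\lambda^2/48)$ for $24<\lambda<32$, and to $1$ for $\lambda>32$. In the middle range it decreases as the network becomes denser.

## 5. DISCUSSION

Least squares loses a factor $m^{1/2}$ because its criterion rewards small blocks, so computing the optimum more accurately cannot remove the loss. Our results concern the global optimum, and a greedy algorithm that misses it may behave differently. We have not determined the sharp constant for $K\ge3$ with polynomially many layers, where stars and repeated edges compete, or for $K=2$ with $m=n^{o(1)}$.

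## REFERENCES

BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

KEARNS, M. & SAUL, L. (1998). Large deviation methods for approximate probabilistic inference. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*.

KLOPP, O., TSYBAKOV, A. B. & VERZELEN, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *The Annals of Statistics* **45**, 316–354.

KRIVELEVICH, M. & SUDAKOV, B. (2003). The largest eigenvalue of sparse random graphs. *Combinatorics, Probability and Computing* **12**, 61–72.

LEI, J., CHEN, K. & LYNCH, B. (2020). Consistent community detection in multi-layer network data. *Biometrika* **107**, 61–73.

LEI, J. & LIN, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association* **118**, 2433–2445.

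LEI, J., ZHANG, A. R. & ZHU, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *The Annals of Statistics* **52**, 2431–2455.

LUCCA, K. & PESENTI, L. (2026). Norm bounds for sparse random tensors and spectral gap of random hypergraphs. *arXiv:2607.07308*.

ZHOU, Z. & ZHU, Y. (2026). Sharp spectral norm concentration and regularization of sparse random tensors. *arXiv:2609.20520*.

---

# Supplementary Material

Throughout, $n$ is large. We use Bennett's and Bernstein's inequalities (Boucheron et al., 2013, Ch. 2). We also use the bound
$$\mathrm{pr}(X\ge x)\le(e\mu/x)^x\tag{S.1}$$
for a sum $X$ of independent Bernoulli variables with $E(X)\le\mu$. Note that $\binom na\le e^{aL_a}$, that $aL_a$ increases on $[1,n]$, and that $\Lambda_a$ decreases in $a$. Lemmas 4 and 5 and Theorem 4 are proved in the last section, independently of the other results.

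## PROOFS OF THE LEMMAS AND THRESHOLD THEOREMS

*Proof of Lemma* 1. The quantity $\Delta(h)$ is the minimum squared error over block values in $[0,\rho]$. Relabelling $k$ nodes affects at most $kn$ pairs and changes the error of each by at most $m\rho^2$. This proves the second inequality.

Let $n_{kl}$ count the nodes in class $k$ and community $l$. Let $t$ be the maximum of $\min(n_{kl},n_{kl'})$ over $k$ and $l\ne l'$, and fix indices attaining it. Choose $v$ with $\|B^0_{\cdot lv}-B^0_{\cdot l'v}\|^2\ge c_0m/K$, and then $k'$ with $n_{k'v}\ge c_0n/K$. The block between classes $k$ and $k'$ contains at least $c_0tn/(4K)$ pairs with mean vector $\rho B^0_{\cdot lv}$. The same is true of $\rho B^0_{\cdot l'v}$. One vector is fitted to all these pairs, so $\Delta(h)\ge ctnm\rho^2$.

Map each class to its most frequent community. If this map is a bijection, then $n\ell(h,g)\le K^2t$. Otherwise some community has at most $t$ nodes in each class, so $c_0n\le Kt$. In both cases $t\ge cn\ell(h,g)$. □

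*Proof of Lemma* 2. Expanding $\|\Pi_h(P+W)\|^2$ gives (1) with $R(h)=-2\langle P-\Pi_hP,W\rangle$. The inner product has variance at most $\rho\Delta(h)$, and its summands are bounded by $\rho$. By Bernstein's inequality,
$$|R(h)|\le C[\{\rho u\Delta(h)\}^{1/2}+\rho u]$$
with probability at least $1-2e^{-u}$. At most $\min\{K^n,K!(nK)^k\}$ labellings have $n\ell(h,g)=k\ge1$. Take $u=C\min(n,k\log n)$ and apply a union bound. Both claims follow, since $\Delta(h)\le md^2$ and $d=o(md^2)$. □

*Proof of Lemma* 3. The hypotheses imply $s=o(n)$, $d=o(\Lambda_s)$ and $nd\to\infty$. By passing to subsequences we may treat two cases separately.

Suppose that $\Lambda_s\le20$. Put $r=\lceil8s/(c_0nd)\rceil$, which is at most $m$ because $md\to\infty$. With high probability the first $r$ layers contain at least $c_0rnd/8\ge s$ edges. Let $S$ be a set of $2s$ nodes containing the endpoints of $s$ of them. Since $rs\rho\le20s/n+8s^2/(c_0n^2)\to0$,
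$$\sum_{i\le r}W_i(S,S)\ge s-2rs^2\rho\ge s/2 .$$
The Cauchy–Schwarz inequality gives $Q(S,S)\ge1/(8r)\ge c\min(1,nd/s)\ge c\Gamma_s$. Take the labelling with classes $S$ and $S^c$.

Suppose instead that $\Lambda_s>20$. Then $\psi=L_s/\log(e+L_s/d)\ge\Lambda_s/2$, so $d=o(L_s)$ and $\psi=o(L_s)$. Put $k=\lfloor\psi/4\rfloor$, and fix disjoint sets $V_1,V_2$ of size $\lfloor n/K\rfloor$. The nodes of $V_1$ independently have at least $k$ first-layer neighbours in $V_2$, each with probability at least
$$\mathrm{pr}\{\mathrm{Bin}(\lfloor n/K\rfloor,c_0\rho)=k\}\ge(cd/k)^ke^{-d}.\tag{S.2}$$
The right side is at least $\exp\{-L_s/4-o(L_s)\}\ge e^{-L_s/2}$. The expected number of such nodes is thus at least $c(ns)^{1/2}$, and with high probability there is a set $S$ of $s$ of them.

Choose $T\subseteq V_2$ of size $ks\le sL_s=o(n)$ containing $k$ neighbours of each node of $S$. Then $W_1(S,T)\ge ks(1-s\rho)$, where $s\rho\le sL_s/n\to0$. Hence $Q(S,T)\ge k/2\ge c\Gamma_s$. Take the classes $S$, $T$ and $(S\cup T)^c$. □

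*Proof of Theorem* 1. Put $\lambda=1+L_s/\log(emL_s)$, so $1\le\lambda\le2L_s$. At $d=(\lambda/m)^{1/2}$ we have $d\le\lambda$ and $(mL_s/2)^{1/2}\le L_s/d\le mL_s$, and hence $\Lambda_s\asymp\lambda=md^2$. Also $\Lambda_s/d$ decreases in $d$, and
$$md^2/\Gamma_s=\max(md^2/\Lambda_s,\ smd/n).$$
It therefore suffices to prove (a) when $md^2\ge A\Gamma_s$ and (b) when $md^2\le\Gamma_s/A$, for a large constant $A$.

(a) Since $g\in\mathcal H_s$, we have $f(\hat g_s)\ge f(g)$. Lemmas 1 and 2 give
$$c\,md^2\ell(\hat g_s,g)\le\Delta(\hat g_s)\le2N(\hat g_s)+Cd.\tag{S.3}$$
If $\Gamma_s=nd/s$, then $smd\ge n$. So in every case Theorem 4 gives $N(\hat g_s)\le C\Gamma_s$. As $d\le\Gamma_s$, we obtain $\ell(\hat g_s,g)\le C/A\le c_0/2$. Every fitted class therefore has at least $c_0n/2$ nodes. Theorem 4(b) at this size gives $N(\hat g_s)\le Cd$, and (S.3) proves the claim.

(b) Here $\Gamma_s/d\ge Amd\to\infty$. Let $h$ be the labelling from Lemma 3. The inequality $f(\hat g_s)\ge f(h)$ and (1) give
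$$N(\hat g_s)\ge c\Gamma_s-2md^2\ge c\Gamma_s/2 .$$
Thus $N(\hat g_s)/d\to\infty$. By Theorem 4(b), some class has fewer than $c_0n/2$ nodes, which forces $\ell(\hat g_s,g)\ge c_0/2$. □

*Proof of Theorem* 2. Here constants may also depend on those in $md^2\asymp D$. We have $D\to\infty$, $D=o(\log n)$, $d=o(D)$ and
$$\log(D/d)\sim\log\{(\log n)/d\}\sim\tfrac12\log(m\log n)=(\log n)/D.\tag{S.4}$$
Fix $0<\epsilon<1/4$; constants will not depend on $\epsilon$. Call a class small if it has at most $n^{1-\epsilon}$ nodes. Let $q(h)$ count the classes that are not small.

*Step 1: a joint bound on internal and outgoing edges.* We claim that with high probability
$$Z(U,I)=Y_+(U,U)+D^{-1}\sum_{i\in I}Y_i(U,U^c)\le(1+\epsilon)|U|\tag{S.5}$$
for all node sets with $|U|\le Kn^{1-\epsilon}$ and all sets $I$ of at most $K$ layers.

Let $u=|U|\ge1$ and $t=(1-\epsilon/4)L_u$, and note that $L_u\ge(\epsilon/2)\log n$. By independence,
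$$\log E(e^{tZ})\le mu^2\rho e^t+Kud\,e^{t/D}.$$
The first term is $e\,umd\exp(-\epsilon L_u/4)=o(u)$, because $md=n^{o(1)}$. For the second,
$$de^{t/D}\le\{(\log n)/m\}^{1/2}(m\log n)^{1/2-\epsilon/10}=o(\log n).$$
Hence $\log E(e^{tZ})=o(uL_u)$, and (S.5) fails for a given $(U,I)$ with probability at most $\exp[-\{1+\epsilon/2-o(1)\}uL_u]$. There are at most $e^{uL_u}(m+1)^K=\exp[\{1+o(1)\}uL_u]$ choices of $(U,I)$. The total failure probability is at most $\sum_u\exp(-\epsilon uL_u/3)=o(1)$.

*Step 2: the gain from small classes.* We show that with high probability, for all $h$,
$$N(h)/D\le\lfloor\{K-q(h)\}/2\rfloor+C\epsilon.\tag{S.6}$$
Consider a nonempty block $F$ whose classes have sizes $a\le b$. If $a\ge n^{1-2\epsilon}$, Theorem 4(a) and (S.4) give $Q(F)\le C\epsilon D$. If $a<n^{1-2\epsilon}$ and $b>n^{1-\epsilon}$, Lemma 5 gives $Q(F)\le100m\Lambda_1^2n^{-\epsilon}=o(1)$.

It remains to bound the blocks between small classes. For these, $W_i(F)^2\le Y_i(F)^2+P_i(F)^2$ gives
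$$Q(F)\le\|Y(F)\|^2/|F|+o(1).$$
If $a>\epsilon b$, then $Y_+(F)\le4b$ by (S.5), so $Q(F)\le64/\epsilon+o(1)=o(D)$.

For nonempty small classes with $|S|\le\epsilon|T|$, define
$$x_{ST}=\frac{\max_iY_i(S,T)}{D|S|},\qquad x_{TS}=\frac{Y_+(S,T)}{|T|},$$
and set all other entries of $x$ to zero. Then $Q(S,T)\le Dx_{ST}x_{TS}+o(1)$.

Fix a nonempty small class $S$. Let $U$ be its union with all classes of size at most $\epsilon|S|$. For each small $T$ with $|S|\le\epsilon|T|$, put in $I$ one layer maximizing $Y_i(S,T)$. By (S.5),
$$\sum_Tx_{ST}\le Z(U,I)/|S|\le(1+\epsilon)(1+K\epsilon).$$
The sum of $x_{ST}x_{TS}$ over unordered pairs of distinct classes is affine in each row of $x$. Over nonnegative matrices with these row bounds, it is therefore maximized by a matrix with at most one nonzero entry per row. The pairs that then contribute form a matching on at most $K-q(h)$ classes. So the sum is at most $(1+C\epsilon)\lfloor\{K-q(h)\}/2\rfloor$, which proves (S.6).

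*Step 3: stars attain the bound.* Put $k=\lfloor(1-\epsilon)D\rfloor$. For this $k$, the right side of (S.2) is $n^{-1+\epsilon+o(1)}$, by (S.4). Let $0\le j<K/2$. Using $j$ disjoint pairs of sets $(V_1,V_2)$, we find with high probability $j$ disjoint stars with $k$ leaves in the first layer.

Take a labelling attaining $\Delta_{K-2j}$, and give a new label to each centre and to each set of leaves. The resulting $h$ has $N(h)\ge jk(1-\rho)^2$. By Lemma 1, it has $\Delta(h)\le\Delta_{K-2j}+o(D)$.

If $K-q$ is odd, then $\Phi_{q+1}\ge\Phi_q$. This proves the parity claim, and shows that $\max_q\Phi_q$ is attained at some $q=K-2j$. Since $\hat g$ maximizes $f$, (1) gives
$$\{N(\hat g)-\Delta(\hat g)\}/D\ge\max_q\Phi_q-C\epsilon.\tag{S.7}$$

*Step 4: conclusion.* Write $\hat q=q(\hat g)$. Merging the small classes into a large one shows, by Lemma 1, that $\Delta(\hat g)\ge\Delta_{\hat q}-o(D)$. With (S.6) and (S.7), this gives
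$$\Phi_{\hat q}\ge\max_q\Phi_q-C\epsilon,\qquad\Delta(\hat g)\le\Delta_{\hat q}+C\epsilon D.\tag{S.8}$$

Under the hypothesis of (b), a small enough $\epsilon$ forces $\hat q=q$. This suffices if $q=1$. If $q\ge2$ and one of these $q$ classes had fewer than $\epsilon n$ nodes, merging it too would give $\Delta_{q-1}\le\Delta_q+C\epsilon D$. Then $\Phi_{q-1}\ge\Phi_q-C\epsilon$, a contradiction for small $\epsilon$. This proves (b).

For (a), note that $\Phi_K=0$, and that $\Phi_{K-1}\le-c$ by Lemma 1. If $\liminf\kappa>1$, then (b) applies with $q=K$, and Theorem 4(b) and (S.3) give the rate. If $\limsup\kappa<1$, then $\max_q\Phi_q\ge1-\kappa$, so (S.8) forces $\hat q<K$ for small $\epsilon$. Hence $\ell(\hat g,g)\ge c_0/2$. □

*Proof of Theorem* 3. Here constants may also depend on $\alpha$ and on those in $md^2\asymp1$. Put $\beta=\alpha/2$. Then
$$d=n^{-\beta+o(1)},\qquad md=n^{\beta+o(1)},\qquad m\rho=n^{\beta-1+o(1)},\qquad\Lambda_1=O(1).$$

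*Step 1: pairs.* For fixed $r$, the probability that a given pair is joined in at least $r$ layers lies between $\binom mr(c_0\rho)^r(1-\rho)^m$ and $(m\rho)^r$. It is thus $n^{-r(1-\beta)+o(1)}$. Distinct pairs are independent, so the stated bounds on $M$ hold with high probability. In particular $M$ is bounded, and
$$M\ge2,\qquad 1/(1-\beta)\le(M+1)/2.\tag{S.9}$$
Uniformly over $|S|=2$, we have $Q(S,S)=Y_+(S,S)+o(1)$.

*Step 2: blocks with a large side.* Let $\mathcal G_a$ consist of those blocks and differences of two blocks whose pairs all meet some set of $a$ nodes. Then $\log|\mathcal G_a|\le Cn$. Apply Lemma 4 with $\mu=ad$, $\tau=10a\Lambda_1$, $u=n$ and $\theta=c_1(\log n)/a$, where $c_1\le(1-\beta)/2$ is a sufficiently small positive constant. By Lemma 5 the truncation has no effect. With high probability, uniformly in $a$ and $F\in\mathcal G_a$,
$$\|W(F)\|^2\le Cn^{c_1}mad+Can/\log n=o(an).\tag{S.10}$$
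For fixed $\epsilon>0$, it follows that $Q(S,T)=o(1)$ whenever $\max(|S|,|T|)\ge\epsilon n$.

*Step 3: larger sets gain less than a pair.* We claim that, for some $c_2>0$, with high probability
$$\max_{|S|\ge3}Q(S,S)\le M-c_2.\tag{S.11}$$
Write $a=|S|$. Choose a small $\eta>0$, put $k_0=\lceil1/\eta\rceil$, and then choose a large constant $a_0\ge k_0$.

First let $a\ge a_0$. Call layer $i$ light if $|W_i(S,S)|\le\eta a$, and heavy otherwise. Apply Lemma 4 to the blocks $(S,S)$ with
$$\mu=a^2\rho,\quad\tau=\eta a,\quad u=a\log n,\quad\theta=\frac{c_3\log n}{\eta a},\quad c_3=\min\Big(\frac\beta{16},\frac{1-\beta}2\Big).$$
This is allowed because $\tau/\mu\ge\eta/d$. Uniformly in $S$, the light layers contribute at most $Cn^{c_3}m\rho+8\eta/c_3=8\eta/c_3+o(1)$ to $Q(S,S)$.

By (S.1), the probability that some $k_0$ layers together have at least $(1-\beta/2)a$ edges inside some set of size $a$ is at most
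$$m^{k_0}(en/a)^a(ek_0a\rho)^{(1-\beta/2)a}\le m^{k_0}(e^2k_0n^{\beta/2}d^{1-\beta/2})^a\le n^{2k_0-a\beta(1-\beta)/4}.$$
The sum over $a\ge a_0$ tends to zero if $a_0$ is large. Since $P_i(S,S)\le ad$, a heavy layer satisfies $\eta a<W_i(S,S)\le Y_i(S,S)$. So there are fewer than $k_0$ heavy layers, and their values of $W_i(S,S)$ sum to at most $(1-\beta/2)a$. Therefore
$$Q(S,S)\le2(1-\beta/2)^2\frac{a_0}{a_0-1}+\frac{8\eta}{c_3}+o(1).$$
For small $\eta$ and large $a_0$, this is at most a constant smaller than $2$.

Now let $3\le a<a_0$, and let $y_1,\ldots,y_r$ be the nonzero values of $Y_i(S,S)$. Since $M$ is bounded, only finitely many such lists are possible, and $Q(S,S)=\sum_iy_i^2/\binom a2+o(1)$. The expected number of sets with a given list is at most
$$O(n^am^r\rho^{\sum_i y_i})=n^{a-\sum_iw(y_i)+o(1)},\qquad w(y)=y+\beta(y-2).$$
So with high probability every such set satisfies $\sum_iw(y_i)\le a$.

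If $a\ge4$, it follows that $\sum_iy_i^2/\binom a2\le\max_i2y_i^2/\{(a-1)w(y_i)\}$. The ratio on the right is at most $(M+1)/3$ for $y_i=1$, by (S.9), and at most $4/3$ for $y_i=2$. For $y_i\ge3$ we have $w(y_i)\ge(1+\beta/3)y_i$. Hence $y_i\le a-1$, and the ratio is at most $2/(1+\beta/3)$.

If $a=3$, no $y_i$ equals $3$ and at most one equals $2$. If one does, then $\sum_iy_i^2/3\le\{4+1/(1-\beta)\}/3\le M-1/6$. Otherwise $\sum_iy_i^2/3\le1/(1-\beta)\le M-1/2$. This proves (S.11).

*Step 4: unbalanced labellings.* Fix a small $\epsilon>0$, and suppose that the smaller class $S$ of $h$ has fewer than $\epsilon n$ nodes. By (1), Lemma 1 and Step 2,
$$f(h)-f(g)=Q(S,S)-\Delta_1+O(|S|/n)+o(1).$$
For small enough $\epsilon$, Steps 1 and 3 show that any best such labelling splits off a pair of multiplicity $M$. Its value is $f(g)+M-\Delta_1+o(1)$.

*Step 5: balanced labellings.* Suppose that both classes of $h$ have at least $\epsilon n$ nodes and that $k=n\ell(h,g)\ge1$. Align the labels of $h$ with those of $g$. Let $F$ and $F'$ be corresponding blocks of $g$ and $h$, and put $V=W(F')-W(F)$. Both blocks have size of order $n^2$, and their sizes differ by at most $kn$.

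The sets $F\setminus F'$ and $F'\setminus F$ belong to $\mathcal G_k$, so $\|V\|^2=o(kn)$ by (S.10). By Bernstein's inequality, with high probability every node has total degree at most $2md$, and the three blocks of $g$ satisfy $\|W(F)\|_\infty\le C(nd\log n)^{1/2}$. Thus $\|V\|_1\le3kmd$ and
$$|\langle W(F),V\rangle|\le kn^{(1+\beta)/2+o(1)}=o(kn).$$
Since $Q(F)=o(1)$, we obtain, uniformly in $h$,
$$Q(F')-Q(F)=Q(F)\Big(\frac{|F|}{|F'|}-1\Big)+\frac{2\langle W(F),V\rangle+\|V\|^2}{|F'|}=o(k/n).$$
As $d\log n\to0$, Lemmas 1 and 2 now give $f(h)-f(g)\le-ck/n+o(k/n)<0$.

The maximizer is therefore either $g$ or one of the labellings identified in Step 4. Comparing their values completes the proof. □

## CONCENTRATION OVER BLOCKS

The next lemma retains the logarithm in Bennett's inequality, which will cancel the logarithm in the number of sets of a given size. A similar logarithm appears in the sub-Gaussian constant of a biased Bernoulli variable (Kearns & Saul, 1998).

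LEMMA 4. *Let $\mathcal F$ be a deterministic family of sets of pairs, each with $\rho|F|\le\mu$. Let $\tau,u>0$ and $0<\theta\le\log(1+\tau/\mu)/(8\tau)$. With probability at least $1-e^{-u}$, every $F\in\mathcal F$ satisfies*
$$\sum_iW_i(F)^2\,1\{|W_i(F)|\le\tau\}\le Ce^\theta m\mu+\frac{\log|\mathcal F|+u}{\theta},$$
*where $C$ is universal.*

*Proof.* Put $X=W_i(F)$ and $\tilde X=X1(|X|\le\tau)$. Bennett's inequality gives
$$\mathrm{pr}(|X|\ge x)\le2\exp\{-(x/2)\log(1+x/\mu)\}.$$
By concavity, $\log(1+x/\mu)\ge8\theta x$ for $x\le\tau$. Hence $\mathrm{pr}(|\tilde X|\ge x)\le2e^{-4\theta x^2}$ for all $x>0$, and integration gives $E(e^{2\theta\tilde X^2})\le3$.

Next, $E\{X^41(|X|>1)\}\le C\mu^2$. For $\mu\ge1$ this follows from $E(X^4)\le\mu+3\mu^2$. For $\mu<1$, the event $|X|>1$ implies $Y_i(F)\ge2$ and $|X|\le Y_i(F)$, so the expectation is at most $\sum_{k\ge2}k^4\mu^k/k!$.

Use $e^z\le1+ze^z$, split according to whether $|X|\le1$, and apply the Cauchy–Schwarz inequality on $|X|>1$. This gives
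$$E(e^{\theta\tilde X^2})\le1+\theta e^\theta\mu+C\theta\mu\le\exp(C\theta e^\theta\mu).$$
Independence of the layers, Markov's inequality and a union bound finish the proof. □

LEMMA 5. *If $m\le n^2$, then with high probability $|W_i(F)|\le10a\Lambda_a$ for all $i$, all $a$, and all $F$ whose pairs all meet some set of $a$ nodes.*

*Proof.* With $z=L_a/d$, we have $e\Lambda_a/d\ge(e+z)/\log(e+z)\ge(e+z)^{1/2}$. Hence
$$\Lambda_a\log(e\Lambda_a/d)\ge L_a/2.\tag{S.12}$$
The number of edges in one layer that meet a given set of $a$ nodes has mean at most $ad$. By (S.1), (S.12) and $10\ge e^2$, it exceeds $10a\Lambda_a$ with probability at most $e^{-5aL_a}$. The union bound gives a failure probability of at most $m\sum_ae^{-4aL_a}\le1/n$. Finally, $|W_i(F)|\le\max\{Y_i(F),ad\}$. □

*Proof of Theorem* 4. For $a\le b$, there are at most $e^{2bL_b}$ blocks with $|S|=a$ and $|T|=b$. Put $\mu=ab\rho$, and let $\tau$ be either $10a\Lambda_a$ or $10nd$. In both cases $\tau/\mu\ge en/b$, so Lemma 4 applies with $\theta=L_b/(8\tau)$ and $u=3bL_b$. The failure probabilities sum to $O(1/n)$ over $a$ and $b$. Thus the layers with $|W_i(S,T)|\le\tau$ contribute at most
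$$Ce^\theta m\rho+160\tau/a\tag{S.13}$$
to $Q(S,T)$.

(a) Take $\tau=10a\Lambda_a$. By Lemma 5 no layer is omitted. By (S.12), $e^\theta\le e\Lambda_a/d$. Since $m\le n/c_0$, the bound (S.13) is at most $C\Lambda_a\le C\Lambda_s$.

(b) Take $\tau=10nd$, and note that $nd\ge c_0md\to\infty$. Then $e^\theta\le en/b$, so (S.13) is at most $Cnd/s$.

Let $X_i$ be the total number of edges in layer $i$, so $E(X_i)\le nd$. An omitted layer satisfies $10nd<W_i(S,T)\le X_i$. By (S.1),
$$E\Big\{\sum_iX_i^21(X_i>10nd)\Big\}\le m\sum_{k>10nd}k^2(e/10)^k=o(m).$$
With high probability, the omitted layers therefore contribute at most $4m/s^2$ to every $Q(S,T)$. The condition $smd\ge n$ gives $m/s\le m^2d/n\le nd/c_0^2$, so this contribution is also at most $Cnd/s$. □
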